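\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\RR}{\mathrm{RR}}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{A Short Proof of the Finite Runtime Criterion\\ for P-value Buckets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a p-value is approximated by simulation, it can be reported through one of several pre-specified intervals, called p-value buckets. A theorem of Gandy, Hahn and Ding states that a uniformly bounded probability of reporting a wrong bucket is compatible with a finite expected runtime exactly when the buckets overlap, and that the runtime can then be bounded deterministically. We give a short and self-contained proof. Necessity follows from the continuity of two polynomials, and sufficiency from a finite subcover and Chebyshev's inequality. Neither Wald's bound for sequential tests nor Clopper-Pearson intervals are needed. The proof closes a gap in the original argument, allows infinitely many buckets, and shows that without overlap even almost sure termination fails.
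\end{abstract}

\section{Introduction}
\label{sec:intro}
The p-value $p$ of a bootstrap or permutation test is typically known only through Monte Carlo samples. A conclusion drawn from these samples may differ from the one that $p$ itself would give. The probability of this happening is called the \textit{resampling risk}, and one would like it to be small for every $p$ without having to sample forever.

For a single testing threshold, \cite{Gandy2009} bounds the resampling risk uniformly, with an expected effort that diverges as $p$ approaches the threshold. \cite{GHD2020} replace thresholds by intervals covering $[0,1]$, the \textit{p-value buckets}. Their Theorem~1 says that a uniform risk bound can be combined with a finite effort if and only if the buckets overlap.

Their proof is the only one of this equivalence that we know. It imports a result for each direction. Necessity uses the lower bound of \cite{Wald1945} on the expected length of a sequential test. Sufficiency uses the confidence intervals of \cite{Clopper1934}, together with a uniform estimate of their length from \cite{GandyHahn2014}.

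In this article, we prove the full theorem in two paragraphs without these results. The key is to bound the probability of stopping within $n$ steps rather than the expected number of steps. Such a probability is a polynomial in $p$, so error bounds that hold on either side of a threshold carry over to the threshold itself.

The individual ideas are not new. That continuity in the parameter can prevent a sequential test from terminating goes back at least to the work of \cite{HoeffdingWolfowitz1958} on distinguishability; see \cite{GeninKelly2017} for a related topological treatment. The closest statement we know is \citet[Proposition~1]{KuangXia2026}, which gives the analogue of \eqref{eq:nonstop} below, with the same constant, for selecting the largest of several means when there is a tie. Our covering step is the textbook proof of Lebesgue's number lemma, and choosing a sample size by Chebyshev's inequality is standard \citep[e.g.][Section~2.1]{JiangHickernell2014}. Our contribution is to show that these elementary steps already give the whole theorem.

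Section~\ref{sec:result} fixes the notation (Section~\ref{sec:setting}) and states the theorem (Section~\ref{sec:overlap}). Section~\ref{sec:comparison} compares the new argument with the earlier one, and Section~\ref{sec:discussion} contains closing remarks. The proofs are given in Appendix~\ref{sec:proofs}; that of the theorem depends only on the definitions in Section~\ref{sec:result}.

\section{Finite runtime criterion}
\label{sec:result}

\subsection{Setting}
\label{sec:setting}
We work in the setting of \cite{GHD2020}. Under $\PP_p$, where $p\in[0,1]$ is the unknown p-value, the variables $X_1,X_2,\ldots$ are independent and Bernoulli$(p)$. Here $X_i$ records whether the $i$th simulated statistic is at least as large as the observed one. We write $\E_p$ for the corresponding expectation, $X_{1:n}=(X_1,\ldots,X_n)$ and $S_n=X_1+\cdots+X_n$.

A \textit{set of p-value buckets} is a family $\J$ of intervals of positive length whose union is $[0,1]$. The intervals may be open, closed or half-open, and there may be infinitely many of them.

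An \textit{algorithm} $A$ reads the $X_i$ up to a stopping time $\tau_A$ and reports a bucket $I_A\in\J$. Thus $X_{1:n}$ determines whether $\tau_A\leq n$ and, if so, which bucket is reported. What is reported when $\tau_A=\infty$ will play no role. For a fixed $\epsilon\in(0,1/2)$, the requirement on the resampling risk is
\begin{equation}
\label{eq:RR}
\RR_p(A)=\PP_p(p\notin I_A)\leq\epsilon\quad\text{for all }p\in[0,1].
\end{equation}

\subsection{Overlapping buckets}
\label{sec:overlap}
The family $\J$ is called \textit{overlapping} if every point of $(0,1)$ is an interior point of some bucket. The equivalence below is Theorem~1 of \cite{GHD2020}; the last assertion is a by-product of our proof.

\begin{theorem}
\label{thm:main}
For any set of p-value buckets $\J$ and any $\epsilon\in(0,1/2)$, each of these conditions implies the other two:
\begin{enumerate}
\setlength\itemsep{0em}
\item Some algorithm $A$ satisfies \eqref{eq:RR} and has $\E_p(\tau_A)<\infty$ for every $p\in[0,1]$.
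\item $\J$ is overlapping.
\item Some algorithm $A$ satisfies \eqref{eq:RR} and has $\tau_A<C$ for a deterministic constant $C$.
\end{enumerate}
Moreover, if $\alpha\in(0,1)$ is interior to no bucket, then every algorithm $A$ satisfying \eqref{eq:RR} has
\begin{equation}
\label{eq:nonstop}
\PP_\alpha(\tau_A=\infty)\geq 1-2\epsilon.
\end{equation}
\end{theorem}

The proof in Appendix~\ref{sec:proofs} rests on two observations. If $\alpha$ is interior to no bucket, each answer is wrong either for all $p>\alpha$ or for all $p<\alpha$. By continuity, each of these two kinds of answer has probability at most $\epsilon$ of being given by time $n$ when $p=\alpha$. If the buckets overlap, any sufficiently accurate estimate of $p$ identifies a correct bucket, and $S_n/n$ is such an estimate.

By \eqref{eq:nonstop}, the equivalence remains true if the finite expectations in condition~1 are weakened to $\PP_p(\tau_A<\infty)>2\epsilon$ for every $p$. The range of $\epsilon$, on the other hand, cannot be enlarged.

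\begin{example}
\label{ex:half}
The buckets $[0,1/2]$ and $(1/2,1]$ are not overlapping. Reporting the first if $X_1=0$ and the second if $X_1=1$ takes a single sample and has resampling risk $\min(p,1-p)$. Hence the equivalence fails for $\epsilon\geq1/2$.
\end{example}

\section{Comparison with the earlier proof}
\label{sec:comparison}
Table~\ref{tab:tools} lists what the two proofs use. References to the earlier proof are to the arXiv version of \cite{GHD2020}.

\begin{table}[tbp]
\centering
\begin{tabular}{l|p{6.2cm}p{4.8cm}}
\hline\hline
 & \cite{GHD2020} & This article\\
\hline
$(1.)\Rightarrow(2.)$ & Reduction to a two-point test; Wald's lower bound; limit of a Kullback-Leibler divergence & Continuity of polynomials\\
$(2.)\Rightarrow(3.)$ & Smallest gap between endpoints; Clopper-Pearson intervals; uniform bound on their length & Finite subcover of $[0,1]$; Chebyshev's inequality\\
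Buckets & Finitely many & Arbitrarily many\\
\hline\hline
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.\label{tab:tools}}
\end{table}

\subsection{Necessity of overlap}
\label{sec:necessity}
The earlier proof turns an algorithm into a test of $p=\alpha-1/k$ against $p=\alpha+1/k$. It then applies Wald's bound, which in turn rests on Wald's identity for the stopped log-likelihood ratio and on Jensen's inequality. The result is that $\E_{\alpha+1/k}(\tau_A)\to\infty$ as $k\to\infty$, and this is said to contradict condition~1.

However, condition~1 only asks that the expected effort be finite at each $p$, not that it be bounded in $p$. The next example, which is verified in Appendix~\ref{sec:proofs}, shows that the divergence is no contradiction by itself.

\begin{example}
\label{ex:gap}
Fix $\alpha\in(0,1)$. Draw samples in pairs until a pair has two equal entries. If this takes $k$ pairs, draw $k^4$ new samples. If their mean is within $1/(2k)$ of $\alpha+1/k$, draw another $k!$ samples. Then stop. The total number $\sigma$ of samples satisfies $\E_p(\sigma)<\infty$ for every $p\in[0,1]$, although $\E_{\alpha+1/k}(\sigma)\to\infty$.
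\end{example}

The earlier argument can be repaired by taking the expectation in Wald's bound at $\alpha$ itself, in the manner of \citet[Theorem~4]{GHD2020}. Our argument works at $\alpha$ from the outset and involves no likelihood ratios.

\subsection{Sufficiency of overlap}
\label{sec:sufficiency}
Both proofs use a fixed sample size, and neither algorithm is meant to be efficient. The earlier one chooses $n$ so that every Clopper-Pearson interval is shorter than the smallest gap between bucket endpoints. This requires finitely many buckets, as well as a separate estimate for the length of these implicitly defined intervals. We first fix the accuracy $\delta$ that the buckets require. The variance of $S_n/n$ then gives the explicit sample size $\lceil 1/(4\epsilon\delta^2)\rceil$.

\section{Discussion}
\label{sec:discussion}
The proof uses only two properties of the Monte Carlo samples: probabilities of events determined by $X_{1:n}$ are continuous in $p$, and $S_n/n$ converges to $p$ in probability, uniformly in $p$. In particular, it applies unchanged to algorithms that use independent auxiliary randomness whose law does not depend on $p$. Averaging over this randomness only changes the coefficients of the two polynomials.

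Our simplification concerns the existence of algorithms with finite runtime. For the question of how many samples overlapping buckets require, Wald's bound remains the natural tool, and we refer to \citet[Sections~3 and~4]{GHD2020} for efficient algorithms and lower bounds on their effort.

\appendix
\section*{Appendix}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(1.)\Rightarrow(2.)$ and \eqref{eq:nonstop}:
Let $A$ satisfy \eqref{eq:RR} and suppose that $\alpha\in(0,1)$ is interior to no bucket. Being an interval, each bucket then lies in $[0,\alpha]$ or in $[\alpha,1]$. So for $n\in\N$, the event $\{\tau_A\leq n\}$ is the union of
$$L=\{\tau_A\leq n,\ I_A\subseteq[0,\alpha]\}\quad\text{and}\quad R=\{\tau_A\leq n,\ I_A\subseteq[\alpha,1]\}.$$
Both events are determined by $X_{1:n}$. Their probabilities are therefore finite sums of terms $p^s(1-p)^{n-s}$, and hence continuous in $p$. The reported bucket is wrong on $L$ if $p>\alpha$, and on $R$ if $p<\alpha$. Thus \eqref{eq:RR} gives
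$$\PP_\alpha(\tau_A\leq n)\leq\PP_\alpha(L)+\PP_\alpha(R)=\lim_{p\downarrow\alpha}\PP_p(L)+\lim_{p\uparrow\alpha}\PP_p(R)\leq2\epsilon.$$
Letting $n\to\infty$ proves \eqref{eq:nonstop}. As $2\epsilon<1$, we get $\E_\alpha(\tau_A)=\infty$, so (1.) fails.

\medskip
$(2.)\Rightarrow(3.)$:
For each $x\in[0,1]$ there are $r_x>0$ and a bucket $J_x$ containing all $p\in[0,1]$ with $|p-x|<2r_x$. For $x\in(0,1)$ this is (2.), and for $x\in\{0,1\}$ any bucket containing $x$ will do, since it is an interval of positive length. By compactness, a finite list of the intervals $(x-r_x,x+r_x)$ covers $[0,1]$. Let $\delta>0$ be the smallest radius in this list. Let $A$ draw $n=\lceil1/(4\epsilon\delta^2)\rceil$ samples, find the first interval $(x-r_x,x+r_x)$ in the list that contains $S_n/n$, and report $J_x$. If $|S_n/n-p|<\delta$ then $|p-x|<\delta+r_x\leq2r_x$, so the report is correct. By Chebyshev's inequality, for every $p\in[0,1]$,
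$$\RR_p(A)\leq\PP_p\left(|S_n/n-p|\geq\delta\right)\leq\frac{p(1-p)}{n\delta^2}\leq\frac{1}{4n\delta^2}\leq\epsilon.$$
Hence (3.) holds with $C=n+1$.

\medskip
$(3.)\Rightarrow(1.)$: If $\tau_A<C$ then $\E_p(\tau_A)\leq C$ for every $p$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:gap}]
This is not needed for Theorem~\ref{thm:main}. Let $\theta=2p(1-p)\leq1/2$, and let $w_k(p)$ be the probability that the mean of $k^4$ samples is within $1/(2k)$ of $\alpha+1/k$. Then
$$\E_p(\sigma)=\sum_{k\geq1}\theta^{k-1}(1-\theta)\left\{2k+k^4+k!\,w_k(p)\right\}.$$
We use the inequality $\PP_p(|S_m/m-p|\geq t)\leq2\exp(-2mt^2)$ of \cite{Hoeffding1963}, valid for all $m\in\N$ and $t>0$, with $m=k^4$ and $t=1/(2k)$. For fixed $p$ and all large $k$ we have $|p-\alpha-1/k|\geq1/k$. Hence $w_k(p)\leq2\exp(-k^2/2)$ for these $k$, and the series converges. For $p=\alpha+1/k$ we have $w_k(p)\geq1-2\exp(-k^2/2)$, and $\theta\to2\alpha(1-\alpha)>0$ as $k\to\infty$. Since $k!$ grows faster than any exponential, the $k$th term alone tends to infinity.
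\end{proof}

\end{document}
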